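# ON THE FINITE CONVERGENCE OF PRIMAL-DUAL INTERIOR POINT METHODS WITH ONE PROJECTION PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized primal-dual interior point algorithm for linear programs with $n$ variables and a feasible starting point in a wide neighborhood of the central path. An iteration solves one diagonally weighted least squares problem, in which variables may be fixed or left unweighted, and performs $O(n\log n)$ other operations in exact arithmetic. The algorithm always gains $t$ bits of precision in $O(\sqrt n\,t)$ iterations, and it always ends at an exact optimal solution, with or without degeneracy. Its expected number of iterations is also $O(\sqrt n\log^2 n\cdot T)$, where $T$ is the least number of line segments needed to traverse a very wide neighborhood of the central path. This bound involves neither the precision nor a condition number, and $T\le 2^n$ for all data.

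**Keywords:** Linear programming, interior point methods, wide neighborhoods, finite termination, straight line complexity.

## 1 Introduction

Tunçel [Tu92, Theorem 4.3] proved that a wide neighborhood algorithm computing one projection per iteration gains $t$ bits of precision in $O(nt)$ iterations. He also proved that it is 1-step Q-quadratically convergent if the optimal solution is non-degenerate.

Each part of this theorem has been improved. The predictor-corrector algorithm of [MTY93] converges quadratically without non-degeneracy [Meh93, YGTZ93]. Ai and Zhang [AZ05] obtained $O(\sqrt n\,t)$ iterations in a wide neighborhood, and Potra [Po14] combined that bound with quadratic convergence. Ye [Ye92] showed that a projection onto the optimal face eventually gives an exact solution. In all these results, the iteration at which fast convergence begins depends on the data. For the predictor-corrector algorithm, Monteiro and Tsuchiya [MT05] proved the bound $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log t)$, where $\bar\chi_A^*$ is a condition number of the constraint matrix.

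Bounds free of $t$ have been obtained with more elaborate steps. A layered least squares step [VY96, DHNV24] is a chain of up to $n$ projections, and a trust region step [LMT09] requires a search for a multiplier. Allamigeon, Dadush, Loho, Natura and Végh [ADLNV25] also removed the condition number. Their algorithm takes $O(n^{1.5}\log n\cdot T)$ iterations, where the *straight line complexity* $T$ is the least number of segments in a polygonal path through the wide neighborhood. Its iterations compute approximate singular subspaces. Dadush, Ma, Natura and Végh [DMNV26] reduced the running time to essentially that of one dense matrix multiplication per segment. The number $T$ can be exponential [ABGJ18], but it is polynomial in $n$ for important classes of problems [DKNOV24, DKNOV26].

In this paper we show that projections alone suffice. With one projection per iteration, our algorithm replaces the $O(nt)$ bound of [Tu92] by

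$$O\big(\min\{\sqrt n\,t,\ \sqrt n\log^2 n\cdot T\}\big),$$

where the first bound always holds and the second holds in expectation. It also replaces quadratic convergence on non-degenerate problems by finite termination, whether or not the problem is degenerate. The second bound is the new result. It is smaller than the iteration bound of [ADLNV25] by a factor of order $n/\log n$. To our knowledge, no bound in terms of $n$ and $T$ alone was known for a method whose only matrix computations are projections. We do not improve the running time of [DMNV26] on dense problems, but we do when projections are cheap (section 4.1).

Our setting differs from that of [Tu92] in three ways. The algorithm makes random choices. Its projections may use weights other than the primal-dual scaling, including zero and infinite weights. Finally, some iterations work on auxiliary vectors and leave the iterate unchanged; these iterations are all counted.

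From [ADLNV25] we take two ideas: that the variables separate into constant and shrinking ones along a segment, and that certain singular values determine where the path can turn. Crossing a whole segment by means of an auxiliary problem is in the spirit of [DMNV26]. Our main tool is a way to search among these singular values with $O(\log n)$ projections and $O(\log n)$ feasibility tests, without forming their matrix.

Section 2 gives the definitions and recalls short steps. In section 3 we develop the search. Section 4 describes the algorithm and proves the main theorem. In section 5 we derive bounds that depend only on $n$, or only on the constraint matrix.

## 2 Projections, Wide Neighborhoods and Short Steps

The problems under study are

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. Let $L$ be the null space of $A$. We write $z=(x,s)\in\mathbb R^{2n}$ and $\mu(z):=x^Ts/n$. Products, quotients and square roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the 2-norm. Two feasible points satisfy $(x-x')^T(s-s')=0$. Hence $\mu(\cdot)$ is affine on the feasible set, and

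$$x^Ts'+(x')^Ts=x^Ts+(x')^Ts'. \tag{1}$$

Fix $\beta\in(0,1)$. Constants in $O(\cdot)$ depend only on $\beta$. As in [Tu92], we are given a point $z^0$ of

$$\mathcal N_\infty^-(\beta):=\{z>0\text{ feasible}: xs\ge(1-\beta)\mu(z)e\},$$

and we put $\mu_0:=\mu(z^0)$.

We compare our algorithm with polygonal paths in a very wide neighborhood. For a parameter $0<\gamma\le 1/(2n^2)$, with default value $1/(2n^2)$, let

$$\mathcal W_\gamma:=\{z\text{ feasible}: xs\ge\gamma\mu(z)e\}.$$

For $t\in[1,\infty]$, let $T_\gamma(t)\ge1$ be the least number of segments of a polygonal path in $\mathcal W_\gamma$ from a point with $\mu(z)\ge\mu_0$ to a point with $x^Ts\le2^{-t}$. Here $2^{-\infty}=0$. Any method that makes this reduction by straight steps inside $\mathcal W_\gamma$ needs at least $T_\gamma(t)$ steps, however they are computed.

A **projection** is the following computation. Given weights $\omega\ge0$, a vector $v$ and an index set $Z$, solve

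$$\min\Big\{\sum_j\omega_j(f_j-v_j)^2:\ f\in L,\ f_Z=v_Z\Big\}, \tag{2}$$

or the same problem over $L^\perp$, or report that it is infeasible. This amounts to one system of linear equations. The projection of [Tu92] is the case $Z=\emptyset$, $\omega=s/x$. We work in exact real arithmetic, with comparisons, square roots and uniform random integers.

We need the standard target-following step (see [JRTV96]) for a general subspace $\mathcal S\subseteq\mathbb R^p$. For positive vectors $u,v,w$, put

$$\delta(u,v;w):=\frac{\|\sqrt{uv}-\sqrt w\|}{\min_j\sqrt{w_j}}.$$

The Newton step towards $w$ is defined by $du\in\mathcal S$, $dv\in\mathcal S^\perp$ and $v\,du+u\,dv=w-uv$. It is obtained by projecting $(w-uv)/\sqrt{uv}$ orthogonally onto $\operatorname{diag}(\sqrt{v/u})\,\mathcal S$. Let $\varepsilon:=\beta/30$.

**Lemma 2.1.** *Suppose $\delta(u,v;w)\le\varepsilon$ and $\|\sqrt{w'}-\sqrt w\|\le\varepsilon\min_j\sqrt{w_j}$. Then the Newton step towards $w'$ gives a positive pair with $\delta(u+du,v+dv;w')\le\varepsilon$.*

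**Proof:** Let $\nu:=\min_j\sqrt{w'_j}$. We have $\delta(u,v;w')\le2\varepsilon/(1-\varepsilon)\le2.1\varepsilon$, so $\sqrt{uv}\ge0.93\sqrt{w'}$. Hence $h:=(w'-uv)/\sqrt{uv}$ satisfies $\|h\|\le5\varepsilon\nu$. The vectors $\sqrt{v/u}\,du$ and $\sqrt{u/v}\,dv$ are orthogonal and add up to $h$, so $\|du\,dv\|\le\|h\|^2/2\le\varepsilon\nu^2$.

At step size $\alpha\in[0,1]$ the products are $(1-\alpha)uv+\alpha w'+\alpha^2du\,dv>0$. So the pair stays positive. At $\alpha=1$ we get $\delta\le\|du\,dv\|/\nu^2\le\varepsilon$. □

Call a positive pair *centered at $\mu$* if $\delta(u,v;\mu e)\le\varepsilon$. Its products then lie in $[(1-\varepsilon)^2\mu,(1+\varepsilon)^2\mu]\subseteq[\mu/2,2\mu]$. In particular, centered feasible points belong to $\mathcal N_\infty^-(\beta)$. We use three sequences of targets that satisfy the hypothesis of Lemma 2.1.

* **(S1)** Take targets $\mu e$, multiplying $\sqrt\mu$ by $1\pm\varepsilon/\sqrt p$ at each step. Going from $\mu$ to $\mu'$ takes $O(1+\sqrt p\,|\log(\mu'/\mu)|)$ steps.
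* **(S2)** Start from any positive pair, with products $w$. Take targets $\max\{w,\tau e\}$, raising $\tau$ as in (S1) from $\min_jw_j$ to some $\mu\ge\max_jw_j$. This centers the pair at $\mu$ in $O(1+\sqrt p\log(\mu/\min_jw_j))$ steps.
* **(S3)** Start from $z^0$, and move $\sqrt w$ along the segment from $\sqrt{x^0s^0}$ to $\sqrt{\mu_0}\,e$. Its length is at most $\sqrt{2n\mu_0}$, and all components on it are at least $\sqrt{(1-\beta)\mu_0}$. So $O(\sqrt n)$ steps give a point centered at $\mu_0$.

## 3 A Search Procedure Based on Projections

In this section $p\ge5$, $\kappa\ge6p$, and $\mathcal S\subseteq\mathbb R^p$ is a subspace containing $e$. The coordinates are partitioned into non-empty sets $G$ and $H$.

A *minor* of $\mathcal S$ is obtained by requiring some coordinates to vanish, and then deleting these and possibly some others. A minor of a minor is again a minor. A *query* is the orthogonal projection of one vector onto $D\mathcal M$ or $D\mathcal M^\perp$, where $\mathcal M$ is a minor and $D$ is a positive diagonal matrix. The second kind reduces to the first, because $D\mathcal M^\perp=(D^{-1}\mathcal M)^\perp$. In our application a query will cost at most four projections.

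For $\theta>0$, let $\mathcal S(\theta)$ be $\mathcal S$ with the coordinates in $H$ divided by $\theta$. Let $\mathcal S(0):=\{f_G:f\in\mathcal S,\ f_H=0\}$. The *spread* of a positive vector is the ratio of its largest component to its smallest. Call $\theta$ *good* if $\mathcal S(\theta)$ contains a positive vector of spread at most $\kappa^3$.

If all of $[\theta_*,1]$ is good, we want a positive vector of moderate spread in $\mathcal S(\theta)$ for some $\theta\le\kappa\theta_*$. Bisection on $\log\theta$ would need about $\log\log(1/\theta_*)$ trials, which is not bounded in terms of $p$. We will need only $O(\log p)$.

One trial, **Test$(\theta)$**, works as follows. Apply (S1) to the subspace $\mathcal S(\theta)$, starting from $u=v=e$ and *raising* the target to $\eta e$, where $\eta:=12p\kappa^3$. If the final $u$ satisfies $u\ge2e$, the test passes and returns $u-e$. Otherwise it fails.

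**Lemma 3.1.** *Test$(\theta)$ uses $O(\sqrt p\log\kappa)$ queries. If it passes, it returns a positive vector of $\mathcal S(\theta)$ with spread at most $\kappa^5$. It passes whenever $\mathcal S(\theta)$ contains a positive vector of spread at most $3\kappa^3$.*

**Proof:** The count follows from (S1). Throughout the test, $u-e\in\mathcal S(\theta)$ and $v-e\in\mathcal S(\theta)^\perp$. Orthogonality gives $e^Tu\le u^Tv+p\le3p\eta\le\kappa^5$, which bounds the spread. If $f\in\mathcal S(\theta)$ has components in $[1,3\kappa^3]$, then $v_i\le f^Tv=f^Te\le3p\kappa^3$. So at the end $u_i\ge\eta/(2v_i)\ge2$. □

Next we show how to choose the values to be tested. Put

$$R:=\lceil16\ln(4p)\rceil,\qquad M:=8p(R+3),\qquad K:=2^p\,4^{p^2M}.$$

Errors as large as powers of $K$ will be harmless, because $\log\log K=O(\log p)$.

Suppose the columns of $U$ are independent and span a subspace $\mathcal M$. A *basis* of $\mathcal M$ is a set $I$ of coordinates such that the row submatrix $U_I$ is square and non-singular. Its *volume* is $|\det U_I|$. Call a basis *large* if its volume is at least $2^p/K$ times the maximum. By Cramer's rule, a large basis satisfies

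$$\|UU_I^{-1}\|\le p2^{-p}K\le K. \tag{3}$$

The procedure **Basis$(\mathcal M)$** draws independent uniform integers $\nu_j\in\{1,\dots,M\}$. It computes $Pe$, where $P$ is the orthogonal projector onto $\operatorname{diag}(4^{p\nu_j})\mathcal M$, and returns $\{j:(Pe)_j>1/2\}$. Its analysis uses the isolation argument of Mulmuley, Vazirani and Vazirani [MVV87].

**Lemma 3.2.** *If $\mathcal M$ has at most $p$ coordinates, then Basis$(\mathcal M)$ returns a large basis with probability at least $1-2p/M$.*

**Proof:** Give the basis $I$ the weight $\pi(I):=|\det U_I|\prod_{j\in I}4^{p\nu_j}$. Suppose $j$ lies in some bases but not in all. Divide the largest weight of a basis containing $j$ by the largest weight of a basis avoiding $j$. The quotient is $4^{p(\nu_j-\alpha_j)}$, where $\alpha_j$ does not depend on $\nu_j$. So, with probability at least $1-2p/M$, we have $|\nu_j-\alpha_j|\ge1$ for all such $j$.

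In that event, the heaviest basis $I$ outweighs every other one by a factor of at least $4^p$. It is large, since the products $\prod_{j\in I'}4^{p\nu_j}$ all lie in $[1,4^{p^2M}]$. By the Cauchy-Binet formula,

$$P_{jj}=\sum_{I'\ni j}\pi(I')^2\Big/\sum_{I'}\pi(I')^2.$$

Thus $P_{jj}\le8^{-p}$ for $j\notin I$, and $1-P_{jj}\le8^{-p}$ for $j\in I$. Since $|(Pe)_j|\le\sqrt{pP_{jj}}$ and $|1-(Pe)_j|\le\sqrt{p(1-P_{jj})}$, the procedure returns $I$. □

We will handle a matrix $C$ only through its graph $\{(g,Cg)\}$. The range of $C$, its null space and the graph of any submatrix are minors of this graph. So is the graph of the Schur complement of a non-singular block $C_{IJ}$: require $(Cg)_I=0$ and delete $g_J$.

Let $C$ be non-singular of order $r\le p$, with singular values $\sigma_1\ge\dots\ge\sigma_r$. The bases of the graph of $C/\vartheta$ correspond to the non-singular blocks $C_{IJ}$, including the empty one. A block of order $\ell$ has volume $|\det C_{IJ}|\vartheta^{-\ell}$. To *split $C$ at $\vartheta$* means to apply Basis to this graph, which takes one query. The next lemma is a version of the known fact that blocks of large volume reveal singular values (see [Pa00]).

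**Lemma 3.3.** *Suppose the split returns a large basis, with block $C'$ of order $\ell$ and Schur complement $C''$. Then, whenever the indices are in range,*

$$\sigma_i/K\le\sigma_i(C')\le\sigma_i,\qquad \sigma_{\ell+i}\le\sigma_i(C'')\le K\sigma_{\ell+i},\qquad \sigma_\ell\ge\vartheta/K,\qquad \sigma_{\ell+1}\le K\vartheta.$$

**Proof:** The $k$-th compound matrix of $C$ has norm $\sigma_1\cdots\sigma_k$ and order at most $2^p$. So some subdeterminant of order $k$ has absolute value at least $2^{-p}\sigma_1\cdots\sigma_k$. Hence, for every $k$,

$$\sigma_1\cdots\sigma_\ell\,\vartheta^{-\ell}\ \ge\ |\det C'|\,\vartheta^{-\ell}\ \ge\ K^{-1}\sigma_1\cdots\sigma_k\,\vartheta^{-k}.$$

Taking $k=\ell\pm1$ gives the last two claims.

By interlacing, each ratio $\sigma_i(C')/\sigma_i$ is at most 1. Taking $k=\ell$ shows that their product is at least $1/K$, which gives the first claim. Since $(C'')^{-1}$ is a submatrix of $C^{-1}$, each ratio $\sigma_i(C'')/\sigma_{\ell+i}$ is at least 1. Their product is at most $K$, because $|\det C|=|\det C'|\,|\det C''|$. This gives the second claim. □

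We also need a value near the middle of the spectrum. The procedure **Pivot$(C)$** chooses a uniformly random set $Q$ of $\lceil r/2\rceil$ columns and a uniformly random $j\in Q$. It returns the distance $\theta$ from column $j$ to the span of the other columns in $Q$.

This takes one query. In the graph, require $g_i=0$ for $i\notin Q$, and delete the coordinates in $Q\setminus\{j\}$. Projecting the $j$-th unit vector onto this minor gives a vector whose $j$-th component is $1/(1+\theta^2)$. Sampling arguments related to the following one appear in [Cl95, CGKLPW17].

**Lemma 3.4.** *Let $q:=\lfloor r/8\rfloor$. With probability at least $1/2$,*

$$\sigma_{r-q}/\sqrt r\le\theta\le\sqrt r\,\sigma_{q+1}.$$

**Proof:** Fix $Q$, and let $Q'$ be the set of $j\in Q$ for which the upper bound fails. Suppose $Q'\ne\emptyset$, and consider the submatrix with columns $Q'$. The norm of a row of its pseudo-inverse is the reciprocal of the distance from the corresponding column to the span of the others. So each row has norm less than $1/(\sqrt r\sigma_{q+1})$, and the least singular value of the submatrix exceeds $\sigma_{q+1}$. By interlacing, $|Q'|\le q$. The upper bound therefore fails with probability at most $q/|Q|\le1/4$.

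The rows of $C^{-1}$ with indices outside $Q$ span the orthogonal complement of the columns in $Q$. Row $j$ of $C^{-1}$ has inner product 1 with column $j$ and is orthogonal to the other columns. So its distance to that span is $1/\theta$. Given the set $Q^c\cup\{j\}$, which has more than $r/2$ elements, $j$ is uniform in it. Applying the first part to $C^{-T}$ shows that $1/\theta>\sqrt r/\sigma_{r-q}$ with probability at most $1/4$. □

The search is called after Test$(0)$ has failed. It keeps a value $\theta_-$ at which the test failed, and a value $\theta_+>\theta_-$ together with a positive vector of $\mathcal S(\theta_+)$ of spread at most $\kappa^5$.

A *probe* at $\theta$ passes at once if $\theta\ge\theta_+$, and fails at once if $\theta\le\theta_-$. Otherwise it runs Test$(\theta)$, and replaces $\theta_+$ (on a pass) or $\theta_-$ (on a failure) by $\theta$.

Given a basis $I$ of $\mathcal S$, every $f\in\mathcal S$ is determined by $g:=f_{I\cap G}$ and $h:=f_{I\cap H}$:

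$$f_{G\setminus I}=W_1g+W_2h,\qquad f_{H\setminus I}=Wg+W_3h. \tag{4}$$

The graph of $W$ is a minor of $\mathcal S$. Put $N:=3+(R+7)\log_2K$.

**Search:**

1. Set $\theta_-:=0$ and $\theta_+:=1$, with the vector $e$. Let $I:=$ Basis$(\mathcal S)$; this defines $W$.
2. Let $I':=$ Basis$(\operatorname{range}W)$, $J':=$ Basis$(\operatorname{range}W^T)$ and $C:=W_{I'J'}$.
3. For at most $R$ rounds, while $C$ is not empty, probe $\theta:=$ Pivot$(C)$.
   * If the probe passes, split $C$ at $\theta/K^2$ and replace $C$ by the Schur complement.
   * If it fails, split $C$ at $K^2\theta$ and replace $C$ by the block.
4. Set $\alpha_-:=\theta_-$ and $\alpha_+:=\theta_+$. Probe the grid $\{\alpha_-\kappa^i:0\le i\le N\}$ by bisection on $i$, until none of its points lies in $(\theta_-,\theta_+)$. Do the same for the grid $\{\alpha_+\kappa^{-i}:0\le i\le N\}$.
5. Return $\theta_+$ and its vector.

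The matrices are stored only as the index sets that define their graphs. If an error of Basis makes some instruction undefined, we go to step 5.

The following lemma explains why it is enough to search near the singular values of $W$.

**Lemma 3.5.** *Let $I$ be large, $\Delta:=K^3\kappa^3$, and $0\le\theta'<\theta''\le1/\Delta$. Suppose every singular value of $W$ is at least $\Delta\theta''$ or at most $\theta'/\Delta$. If $\theta''$ is good, then Test$(\theta')$ passes.*

**Proof:** By (3), the four matrices in (4) have norm at most $K$. For $\theta>0$, the subspace $\mathcal S(\theta)$ is described by (4) with $W_2$ replaced by $\theta W_2$ and $W$ by $W/\theta$.

Take $f\in\mathcal S(\theta'')$ with components in $[1,\kappa^3]$, and let $f_I=(g,h)$. Then $\|Wg\|\le2K\theta''\|f\|$. Write $g=g^++g^-$, where $g^+$ lies in the span of the right singular vectors with singular values at least $\Delta\theta''$, and $g^-$ is orthogonal to that span. We obtain

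$$\|g^+\|\le2K\|f\|/\Delta,\qquad \|Wg^-\|\le\theta'\|f\|/\Delta.$$

Suppose $\theta'>0$. Define $f'\in\mathcal S(\theta')$ by $f'_I=((\theta'/\theta'')g^++g^-,\ h)$. The norm of $f'-f$ is at most

* $\|g^+\|$ on $I$,
* $K\|g^+\|+\theta''K\|h\|$ on $G\setminus I$,
* $\|Wg^-\|/\theta'$ on $H\setminus I$.

Each of these is at most $3K^2\sqrt p\,\kappa^3/\Delta\le1/2$. So $f'$ is positive and has spread at most $3\kappa^3$.

If $\theta'=0$, then $Wg^-=0$. The vector of $\mathcal S$ with basic part $(g^-,0)$ then vanishes on $H$, and the same estimates hold on $G$. In both cases Lemma 3.1 applies. □

**Proposition 3.1.** *The search always uses $O(\sqrt p\log p\log\kappa)$ queries. If $0<\theta_*\le1$ and every $\theta\in[\theta_*,1]$ is good, then it returns $\theta_+\le\kappa\theta_*$ with probability at least $1/2$.*

**Proof:** There are $O(R+\log N)=O(\log p)$ tests and $O(R)$ other queries, which proves the first claim. Basis is called at most $R+3$ times. So, with probability at least $3/4$, every call returns a large basis.

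Suppose all calls so far have done so. By (3), in step 2 we have $W=YCY'$ with $\|Y\|,\|Y'\|\le K$, and $C$ is non-singular of order $\operatorname{rank}W$. So the singular values of $C$ are within a factor $K^2$ of the non-zero singular values of $W$.

A probe that passes leaves $\theta_+\le\theta$, and one that fails leaves $\theta_-\ge\theta$. Also, $\theta_+$ never increases and $\theta_-$ never decreases. Lemma 3.3 and induction now give the following after $k$ rounds.

* The singular values of $C$ are within a factor $K^{k+2}$ of a consecutive run of singular values of $W$.
* The singular values of $W$ before this run are at least $\theta_+/K^{k+4}$.
* Those after it are at most $K^{k+4}\theta_-$.

Consider a round in which the event of Lemma 3.4 occurs, and let $\sigma_i$ refer to the current $C$. If the probe passes and $\ell<r$, then $\sigma_{\ell+1}\le\theta/K<\sigma_{q+1}$, so $\ell\ge q+1$. If it fails and $\ell>0$, then $\sigma_\ell\ge K\theta>\sigma_{r-q}$, so $\ell\le r-q-1$. In the remaining cases the new matrix is empty. Thus the new order is at most $r-q-1\le7r/8$.

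For the analysis, count the order as zero once Basis has erred. Each round then multiplies the expected order by at most $15/16$, so after $R$ rounds it is at most $p(15/16)^R\le1/4$. Hence, with probability at least $1/2$, no error occurs and $C$ becomes empty. Assume this happens. Then every singular value $\sigma$ of $W$ satisfies

$$\sigma\ge\alpha_+/K^{R+4}\quad\text{or}\quad\sigma\le K^{R+4}\alpha_-. \tag{5}$$

Now consider the final values $\theta_-$ and $\theta_+$. The test failed at $\theta_-$, so $\theta_-<\theta_*$. If $\theta_+\le\kappa\theta_-$, we are done.

Otherwise, since neither grid meets $(\theta_-,\theta_+)$, we have $\theta_-\ge\kappa^N\alpha_-$ and $\theta_+\le\kappa^{-N}\alpha_+$. Since $\kappa^N\ge K^{R+4}\Delta$, (5) shows that Lemma 3.5 applies with $\theta'=\theta_-$ and $\theta''=\theta_+$. As Test$(\theta_-)$ failed, $\theta_+$ is not good. Therefore $\theta_+<\theta_*$. □

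## 4 Analysis and Convergence Results

From now on $p:=2n+1$ and $\kappa:=4n/\gamma$. Note that $\kappa\ge8n^3\ge6p$, $\log\kappa=O(\log(1/\gamma))$ and $R\ge14$. For a positive feasible point $z$, define

$$\mathcal S_z:=\{(f,\tau)\in\mathbb R^{2n}\times\mathbb R:\ zf-\tau z\in L\times L^\perp\}.$$

This subspace contains $e$. If $(f,\tau)\in\mathcal S_z$ and $\tau>0$, then $zf/\tau$ satisfies the equality constraints of (P) and (D).

A query for $\mathcal S_z$ is a least squares problem over $\mathcal S_z$, with non-negative weights and with some coordinates required to vanish. For fixed $\tau$ it separates into two problems of the form (2).

Let $f^0$ solve the query for $\tau=0$. Let $f^1$ have the least weighted norm among vectors that satisfy the constraints with $\tau=1$. If there is no such vector, then $\tau=0$ is forced. Otherwise, by linearity of the optimality conditions, $f^0+\tau f^1$ is optimal for each $\tau$, and it remains to minimize a quadratic in $\tau$. So a query costs at most four projections.

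**Algorithm:**

Use (S3) to obtain $z$ centered at $\mu:=\mu_0$. Then repeat the following *cycle*.

1. Set $\tilde z:=z$ and $\tilde\mu:=\mu$. Take steps (S1), updating $z$ and lowering $\mu$, until $\mu\le\tilde\mu/\kappa^R$.
2. For each $j$, compare $x_j/\tilde x_j$ with $s_j/\tilde s_j$. Put the coordinate with the smaller ratio in $H$ and the other in $G$, breaking ties arbitrarily. Put $\tau$ in $G$, and let $\mathcal S:=\mathcal S_z$.
3. Run Test$(0)$. If it returns $(f,\tau)$, stop. The output has components $z_if_i/\tau$ on $G$ and $0$ on $H$.
4. Run Search, obtaining $\theta:=\theta_+$ and $(f,\tau)\in\mathcal S(\theta)$.
5. If $\kappa^{11}\theta<1$, form the point with components $z_if_i/\tau$ on $G$ and $\theta z_if_i/\tau$ on $H$. Center it at $\kappa^{11}\theta\mu$ by (S2). Take the result and this target value as the new $z$ and $\mu$.

Every projection counts as one iteration. The iterate is $z^0$ during (S3), and the current $z$ afterwards. So all iterates before the output lie in $\mathcal N_\infty^-(\beta)$.

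Exactly one of $x_j,s_j$ belongs to $H$. Hence the output of step 3 is a strictly complementary optimal solution. For the same reason, the products of the feasible point formed in step 5 lie in $[\theta\mu/(2\kappa^{10}),\,2\kappa^{10}\theta\mu]$. So (S2) applies, and takes $O(\sqrt n\log\kappa)$ steps. In all cases the cycle ends with the target value $\min\{1,\kappa^{11}\theta\}\mu$.

Step 1 takes $\Theta(\sqrt n\log n\log\kappa)$ iterations. By Proposition 3.1, the rest of the cycle takes at most a constant times as many. So at any moment, a constant fraction of the iterations after (S3) have been spent in step 1. Each of those multiplies $\mu$ by $(1-\varepsilon/\sqrt n)^2$, and $\mu$ never increases. Since $x^Ts\le2n\mu$, we have shown:

**Lemma 4.1.** *A cycle takes $O(\sqrt n\log n\log(1/\gamma))$ iterations. If $t\ge1$ and $(x^0)^Ts^0\le2^t$, then the algorithm reaches $x^Ts\le2^{-t}$ within $O(\sqrt n\,t)$ iterations, whatever its random choices.*

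We now compare the algorithm with a segment $[z^1,z^2]\subseteq\mathcal W_\gamma$, where $\mu_1:=\mu(z^1)<\mu_2:=\mu(z^2)$. The next proof is a form of the polarization argument of [ADLNV25].

**Lemma 4.2.** *Suppose that after step 1 we have $\kappa\mu_1\le\mu<\tilde\mu\le\mu_2/\kappa$. Then every $\theta\in[\kappa\mu_1/\mu,1]$ is good for the subspace and partition of step 2.*

**Proof:** For $\lambda\in[\kappa\mu_1,\mu_2/\kappa]$, let $z'(\lambda)$ be the point of the segment with $\mu(z'(\lambda))=\lambda$. The coefficient of $z^2$ in this point is $(\lambda-\mu_1)/(\mu_2-\mu_1)$. It lies between $\lambda/(2\mu_2)$ and $\lambda/\mu_2\le1/2$. Thus

$$\tfrac12\big(z^1+\tfrac{\lambda}{\mu_2}z^2\big)\le z'(\lambda)\le z^1+\tfrac{\lambda}{\mu_2}z^2. \tag{6}$$

Since $x^k_js^k_j\le n\mu_k$ for $k=1,2$, we get

$$\gamma\lambda\le n\mu_1+\frac{\lambda}{\mu_2}(x_j^1s_j^2+x_j^2s_j^1)+\frac{n\lambda^2}{\mu_2}.$$

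The first and last terms on the right are each at most $\gamma\lambda/4$. Taking $\lambda>0$, we see that one of $x_j^1s_j^2$ and $x_j^2s_j^1$ is at least $\gamma\mu_2/4=n\mu_2/\kappa$. Suppose it is the first; the other case is symmetric. Then, for all $\lambda$ in the interval,

$$\frac\lambda{\mu_2}x_j^2\le\frac{n\lambda}{s_j^2}\le x_j^1,\qquad s_j^1\le\frac{n\mu_1}{x_j^1}\le\frac{\lambda}{\mu_2}s_j^2.$$

By (6), $x'_j(\lambda)$ is within a factor 2 of $x_j^1$, and $s'_j(\lambda)$ is within a factor 2 of $\lambda s_j^2/\mu_2$.

So there is a positive vector $d\in\mathbb R^{2n}$ with the following property. In each pair $(x_j,s_j)$, one coordinate $i$ is *steady*, with $z'_i(\lambda)$ within a factor 2 of $d_i$. The other is *shrinking*, with $z'_i(\lambda)$ within a factor 2 of $\lambda d_i$.

Let $\hat z$ be centered at some $\lambda>0$ in the interval, and write $z'=z'(\lambda)$. By (1), $\hat x^Ts'+(x')^T\hat s\le3n\lambda$. Since $\hat x\hat s\ge\lambda e/2$ and $x's'\ge\gamma\lambda e$, we obtain $z'_i/\hat z_i\le6n\le\kappa$ and $\hat z_i/z'_i\le3n/\gamma\le\kappa$.

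Apply this to $z$ and $\tilde z$. A steady coordinate has $z_i/\tilde z_i\ge1/(4\kappa^2)$. A shrinking one has $z_i/\tilde z_i\le4\kappa^{2-R}<1/(4\kappa^2)$. So $H$ consists exactly of the shrinking coordinates.

Finally, $(z'(\theta\mu)/z,\,1)\in\mathcal S_z$. If $\theta>0$, dividing its $H$ part by $\theta$ puts all components in $[1/(4\kappa),4\kappa]$. If $\theta=0$, its $H$ part vanishes and its $G$ part obeys the same bounds. In either case the spread is at most $16\kappa^2\le\kappa^3$. □

**Lemma 4.3.** *The expected number of cycles that start with $\tilde\mu\in(\mu_1,\mu_2]$ is at most 4. If $\mu_1=0$, there are never more than two.*

**Proof:** Every such cycle after the first has $\tilde\mu\le\mu_2/\kappa$. If $\mu_1=0$, Lemma 4.2 shows that $\theta=0$ is good in the second cycle, so the algorithm stops there.

Let $\mu_1>0$. Call a cycle successful if it stops the algorithm or ends with a target value of at most $\kappa^{13}\mu_1$. Consider a cycle after the first, and condition on the past. If step 1 ends with $\mu<\kappa\mu_1$, or if Test$(0)$ passes, the cycle is successful.

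Otherwise apply Lemma 4.2 and Proposition 3.1 with $\theta_*=\kappa\mu_1/\mu$. With probability at least $1/2$, the search returns $\theta\le\kappa^2\mu_1/\mu$, and again the cycle is successful.

Since $R\ge14$, at most one cycle starts in $(\mu_1,\mu_2]$ after a successful one. The expected count is therefore at most $1+2+1$. □

Take a polygonal path with $T_\gamma(t)$ segments. Their intervals $(\mu_1,\mu_2]$ cover $(2^{-t}/n,\mu_0]$. By Lemma 4.3, the expected number of cycles starting in this range is at most $4T_\gamma(t)$. For finite $t$, one more cycle gives $x^Ts\le2^{-t}$.

Proposition 5.1(a) below, whose proof does not use the algorithm, shows that $T_\gamma(\infty)$ is finite. So some segment in $\mathcal W_\gamma$ has $\mu_1=0<\mu_2$. Step 1 eventually brings the target below $\mu_2$, and then Lemma 4.3 forces termination. Together with Lemma 4.1, this proves our main result.

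**Theorem 4.1.** *Let $z^0\in\mathcal N_\infty^-(\beta)$ and $0<\gamma\le1/(2n^2)$. The algorithm computes one projection (2) per iteration, and its iterates before the output lie in $\mathcal N_\infty^-(\beta)$. The following hold with no non-degeneracy assumption.*

*(i) If $t\ge1$ and $(x^0)^Ts^0\le2^t$, it always reaches $x^Ts\le2^{-t}$ within $O(\sqrt n\,t)$ iterations.*

*(ii) It always stops after finitely many iterations, at a strictly complementary optimal solution.*

*(iii) For every $t\in[1,\infty]$, the expected number of iterations until $x^Ts\le2^{-t}$ is*

$$O\big(\sqrt n\,\log n\,\log(1/\gamma)\;T_\gamma(t)\big).$$

*For the default $\gamma$, this is $O(\sqrt n\log^2n\cdot T_\gamma(t))$.*

**Remark:** By the Cauchy-Schwarz inequality, all products are at least $\gamma\mu$ on the segment joining the central points with parameters $\mu$ and $\gamma\mu$. So this segment lies in $\mathcal W_\gamma$, and $T_\gamma(t)\le\lceil2t/\log_2(1/\gamma)\rceil$ under the hypothesis of (i). Any smaller power of $n$ in (iii) would therefore improve the classical $\sqrt n$ dependence as well.

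### 4.1 Implementation

The algorithm does not need to know $t$, $T_\gamma(t)$ or any condition number. Apart from its projection, an iteration takes $O(n)$ operations, except in the $O(\log n)$ calls of Basis in each cycle. There the weights are formed by repeated squaring, in $O(n\log n)$ operations. These weights are very large, and we make no claim about numerical stability or bit complexity.

The optimality conditions of (2) have the sparsity of $A$, and no other matrix computation is needed. For example, suppose the bipartite row-column graph of $A$ is given with a tree decomposition of bounded width. The optimality conditions inherit such a decomposition. A linear system with this structure can be solved, or found inconsistent, in a number of field operations linear in its order [FLSPW18].

For fixed width and the default $\gamma$, we thus obtain an exact solution in $O(n^{3/2}\log^2n\cdot T_\gamma(\infty))$ expected operations. A bound of one dense matrix multiplication per segment is at least of order $n^2$ per segment.

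## 5 Bounds That Do Not Depend on the Precision

The estimates of straight line complexity in this section are essentially those of [ADLNV25] and [DKNOV24]. We include proofs that fit our definitions.

For $g\ge0$, consider the feasible points whose primal and dual objective values are each within $g$ of the optimal value. They form a bounded set, because $z^0>0$. Let $\xi_i(g)$ be the maximum of $z_i$ over this set.

**Lemma 5.1.** *Let $0=g_0<\dots<g_k$ with $g_k\ge n^3\mu_0$, and let $\rho\in(0,1]$. Suppose that for every $i$, the piecewise linear interpolant of $\xi_i$ at these nodes is at least $\rho\,\xi_i$ on $[0,g_k]$. Then $T_\gamma(\infty)\le k$ for $\gamma\le\rho^2/(2n^2)$.*

**Proof:** At each node, average $n$ primal solutions that attain the $n$ primal maxima, and do the same for the dual. Linear interpolation gives a feasible polygonal path $\bar z(g)$ with $\mu(\bar z(g))\le2g/n$ and $\bar z_i(g)\ge\rho\,\xi_i(g)/n$.

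For $g>0$, the central point with parameter $g/n$ is among the points that define $\xi_i(g)$. Hence

$$\bar x_j(g)\bar s_j(g)\ge\rho^2g/n^3\ge\gamma\mu(\bar z(g)).$$

At the nodes the factor $\rho$ can be omitted, so $\mu(\bar z(g_k))\ge\mu_0$. The point $\bar z(0)$ is optimal. □

A *circuit* of a subspace is a non-zero vector in it with minimal support. Call $\chi\ge1$ a *circuit bound* for $A$ if, after some positive scaling of the columns, the absolute values of the non-zero components of each circuit of $L$ or $L^\perp$ are within a factor $\chi$ of each other. A totally unimodular matrix has $\chi=1$. In general, the best such bound agrees with $\bar\chi_A^*$ up to a factor $n$ [DHNV24].

**Proposition 5.1.** *(a) $T_\gamma(\infty)\le2^n$ for $\gamma\le1/(2n^2)$.*

*(b) If $\chi$ is a circuit bound, then $T_\gamma(\infty)\le m(n-m)+1$ for $\gamma\le1/(8n^6\chi^4)$.*

**Proof:** (a) Map the primal feasible set to the plane, using the objective gap and $x_j$ as coordinates. Every vertex of the image is the image of a vertex. So the function $\xi_i$ belonging to $x_j$ is linear between consecutive gaps of vertices, and beyond the largest one. The same holds for the dual.

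There are at most $2\binom nm\le2^n$ primal and dual vertices, and the gap zero occurs on both sides. Take their gaps and one sufficiently large number as nodes, and apply Lemma 5.1 with $\rho=1$.

(b) Column scaling does not change $T_\gamma$, so assume it has been carried out. Let $(x^*,s^*)$ be a basic optimal pair. The objective gap of a primal solution $x$ is $(s^*)^Tx$. For a circuit $h$ of $L$, put

$$\varphi_h(g):=\min\big(\{x_i^*:h_i<0\}\cup\{g/s_k^*:h_k>0,\ s_k^*>0\}\big).$$

This set is non-empty because the optimal face is bounded. Fix $j$, and let $\xi$ be the maximum function belonging to $x_j$. Let $\psi(g)$ be the maximum of $x_j^*$ and all $\varphi_h(g)$ with $h_j>0$. We claim that

$$\frac{\psi(g)}{n\chi}\le\xi(g)\le2n\chi\,\psi(g). \tag{7}$$

For the lower bound, scale $h$ so that $h_j=1$. Then $x^*+\varphi_h(g)h/(n\chi)$ is feasible and has gap at most $g$.

For the upper bound, let $x$ be feasible with gap at most $g$. Write $x-x^*$ as a sum of at most $n$ circuits whose signs conform to it. Each such circuit $h$ satisfies $|h_i|\le x_i^*$ where $h_i<0$, and $s_k^*h_k\le g$ for all $k$. So $h_j\le\chi\varphi_h(g)$, and $x_j\le(1+n\chi)\psi(g)$. This proves (7).

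The function $\psi$ is built by maxima and minima from the functions $x_i^*$ and $g/s_k^*$. So it can bend only at positive products $x_i^*s_k^*$, of which there are at most $m(n-m)$. The dual argument gives the same products. Take these, zero and one sufficiently large number as nodes. By (7), Lemma 5.1 applies with $\rho=1/(2n^2\chi^2)$. □

Combining this with Theorem 4.1, we obtain:

**Theorem 5.1.** *From any $z^0\in\mathcal N_\infty^-(\beta)$, the algorithm with the default $\gamma$ finds an exact optimal solution with $O(2^n\sqrt n\log^2n)$ expected projections, for all real $A$, $b$ and $c$. If a circuit bound $\chi$ is known and $\gamma:=1/(8n^6\chi^4)$, the expected number of projections is*

$$O\big(\sqrt n\,(m(n-m)+1)\log n\,\log(n\chi)\big).$$

The last bound is $O(n^{2.5}\log n\log(n\chi))$. Compared with the bound of [MT05], it has no term in $t$ and its first term is smaller by a factor of order $n/\log n$. It does require randomization and a known circuit bound.

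## 6 Conclusion

An algorithm limited to one weighted projection per iteration can cross any straight segment of the very wide neighborhood $\mathcal W_{1/(2n^2)}$ in $O(\sqrt n\log^2n)$ expected iterations, however much the duality gap falls along that segment. This replaces the asymptotic, data dependent convergence statement of [Tu92] by finite termination with a global bound. Degeneracy causes no difficulty, because the analysis never inverts a matrix associated with the optimal partition.

Two questions remain. Random choices are used only in Basis and Pivot, and we do not know whether they can be avoided at a similar cost. Also, each test in a search starts from scratch. Sharing work between the tests might remove one logarithmic factor.
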